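# Minimax Optimal Client Sampling in Federated Learning via Multiscale Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning server can contact only a few clients per round, and its sampling distribution determines the variance of the model update. Zhao et al. (2025) learn this distribution from bandit feedback. With $M$ clients, $K$ draws per round and feedback bounded by $A$, they obtain dynamic regret $\tilde O(AM^3K^{-1}\alpha^{-3}\sqrt{T(1+\beta)})$ against sequences of distributions with total variation $\beta$ and entries at least $\alpha/M$. We determine the minimax regret of this problem up to a squared logarithm, jointly in $M,K,T,\beta$ and $\alpha\in[0,1/2]$. For fixed $\alpha>0$ it grows as $1+T^{1/3}\beta^{2/3}$, and on the full simplex it grows as $T^{2/3}+T^{3/4}\beta^{1/4}$. One sampler, which knows neither $\alpha$ nor $\beta$, attains all these rates with high probability, against adaptive environments and comparators chosen in hindsight. The lower bound also settles the tightness of the static rate of Borsos et al. (2018), which they left open. As applications, we sharpen the convergence guarantees for mini-batch SGD and FedAvg.

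**Keywords:** federated learning, importance sampling, dynamic regret, bandit feedback, minimax lower bounds

## 1. Introduction

In federated learning (FL), a server and $M$ clients minimize
$$F(w)=\frac1M\sum_{m=1}^M F_m(w),$$
where $F_m$ depends on data held by client $m$ (McMahan et al., 2017). In round $t$, the server makes $K$ independent draws from a distribution $p^t$, obtaining a multiset $S^t$. Each drawn client returns one local update $g^t_m$, and the server forms
$$g^t=\frac1K\sum_{m\in S^t}\frac{g^t_m}{Mp^t_m}.\tag{1}$$
The variance of (1) is smallest when $p^t_m\propto\|g^t_m\|$. These norms change during training, and the server sees them only for the clients it draws.

Zhao et al. (2025) therefore measure a sampler by its dynamic regret against changing distributions. Their OSMD Sampler has the guarantee
$$\tilde O\Big(\frac{AM^3}{K\alpha^3}\sqrt{T(1+\beta)}\Big)\tag{2}$$
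(their Theorem 6 and Corollary 7), from which they derive their optimization results. We replace (2) by
$$\tilde O\Big(\frac{AM^3}{K^2\alpha^2}+\frac{AM^{8/3}}{K^{5/3}\alpha^{5/3}}\,T^{1/3}\beta^{2/3}\Big).\tag{3}$$
The same run of the same algorithm also guarantees
$$\tilde O\Big(\frac{AM^{7/3}}{K^{4/3}}\,T^{2/3}+\frac{AM^{9/4}}{K^{5/4}}\,T^{3/4}\beta^{1/4}\Big)\tag{4}$$
against comparators with arbitrarily small entries. We then prove that the smallest of (3), (4) and the trivial bound $AM^2T/K$ is the minimax rate.

### 1.1 Notation

We write $[M]=\{1,\dots,M\}$ and $x\wedge y=\min\{x,y\}$. The probability simplex on $[M]$ is $\mathcal P_{M-1}$, the point mass at $v$ is $\delta_v$, and $\|\cdot\|$ is the Euclidean norm. For a distribution $\pi$, let $\langle\pi,f\rangle=\sum_v\pi(v)f(v)$. In particular, $\langle\pi,v\rangle$ is its mean. The letter $C$ and the relation $\lesssim$ refer to universal constants, and $\tilde O$ also hides logarithms. We set $0/0=0$.

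Throughout, $1\le K\le M\le KT$, and
$$\kappa=M/K,\qquad n=KT/M\in[1,T].$$
Thus $n$ is the expected number of times uniform sampling draws a given client.

### 1.2 Organization of the Paper

Section 2 reviews earlier work, and Section 3 defines the problem and the sampler. Section 4 gives the optimization guarantees. They rest on the regret bound of Section 5, which Section 6 shows to be optimal. Section 7 discusses limitations. Complete proofs are in the appendices.

## 2. Related Work

Our results concern client sampling, importance sampling and non-stationary online learning.

In client sampling, the closest work is Zhao et al. (2025), whose formulation, comparator classes and optimization assumptions we adopt. Their Theorem 8 adapts to $\beta$ with an ensemble, while $\alpha$ remains an input. Zeng et al. (2023) obtain normalized static regret $\tilde O(M^{1/3}T^{2/3}/K^{4/3})$ when clients are included independently.

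In importance sampling, Namkoong et al. (2017) and Salehi et al. (2017) introduced the bandit formulation. For $K=1$, Borsos et al. (2018) proved normalized static regret $\tilde O(M^{1/3}T^{2/3})$ and asked whether it is tight. El Hanchi and Stephens (2020) obtain $O(T^{2/3})$ regret against the per-round minimizers for SGD with $O(1/t)$ stepsizes. Their analysis uses the slow movement of the iterates, so it is not comparable with a worst-case bound. With $M=2$, the same loss appears in adaptive Neyman allocation (Dai et al., 2023). There Noarov et al. (2025) prove nearly logarithmic static regret, assuming lower bounds on the outcomes.

In online learning, the exponents $T^{1/3}\beta^{2/3}$ for curved losses are due to Baby and Wang (2021). Zhang et al. (2025) derive them by running fixed share (Herbster and Warmuth, 1998; Cesa-Bianchi et al., 2012) on distributions over decisions. Wang et al. (2026) derive them by replacing the comparator with an unbiased random sequence that rarely switches. We use both ideas. These general theorems assume full information and depend on the dimension and on uniform gradient and curvature bounds. Here those bounds degenerate near the boundary of the simplex.

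Two further tools are borrowed. Our regularizer is a multiscale entropy of the kind used for metrical task systems (Bubeck et al., 2019; Coester and Lee, 2019). Raising learning rates to create negative regret, which then pays for estimation error, follows Agarwal et al. (2017) and Lee et al. (2020). Our contribution is a combination of these tools that is sharp in every parameter and needs no tuning, together with the matching lower bound.

## 3. Adaptive Client Sampling

We state the online problem and then describe the sampler.

### 3.1 The Online Learning Problem

In round $t$, the server chooses $\hat p^t\in\mathcal P_{M-1}$ and the environment chooses $a^t\in[0,A]^M$, both possibly depending on the past. Let $\mathcal F_t$ contain the past and these two choices, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. The server draws $S^t$ from $\hat p^t$. For each distinct $m\in S^t$, it observes a value $\tilde a^t_m\in[0,A]$ satisfying
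$$\mathbb E[\tilde a^t_m\mid\mathcal F_t,S^t]=a^t_m.$$
Exact feedback, $\tilde a^t=a^t$, is the setting of Zhao et al. (2025). The loss and the realized regret are
$$l_t(q)=\frac1K\sum_{m=1}^M\frac{a^t_m}{q_m},\qquad \mathrm{Reg}(q^{1:T})=\sum_{t=1}^T\big(l_t(\hat p^t)-l_t(q^t)\big).$$
Uniform sampling loses at most $\Lambda=AM^2/K$ per round.

Let $\mathrm{TV}(q^{1:T})=\sum_{t<T}\|q^{t+1}-q^t\|_1$. For $\alpha\in[0,1]$ and $\beta\ge0$, the comparator class is
$$\mathcal Q(\alpha,\beta)=\big\{q^{1:T}\in\mathcal P_{M-1}^T:\ q^t_m\ge\alpha/M\text{ for all }t,m,\ \ \mathrm{TV}(q^{1:T})\le\beta\big\}.$$
All our results are expressed through
$$\mathcal R(\alpha,\beta)=\min\Big\{1,\ \frac1{n\bar\alpha^2}+\frac{(\beta/n)^{2/3}}{\bar\alpha^{5/3}}\Big\},\qquad \bar\alpha=\max\big\{\alpha,\ n^{-1/3},\ (\beta/n)^{1/4}\big\}.\tag{5}$$

### 3.2 Multiscale Sampler

For each client $m$, the sampler maintains a distribution $\pi_m$ over candidate values of $Mp_m$. Let $J=\lfloor\log_4n\rfloor+1$, so that $n<4^J\le4n$. The grid of candidates and the feasible set are
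$$\mathcal X=\big\{(i2^{-J})^2:\ i=1,\dots,2^J\lceil\sqrt M\rceil\big\},\qquad \mathcal C=\Big\{(\pi_m)_{m\in[M]}:\ \sum_m\langle\pi_m,v\rangle\le M\Big\},$$
where each $\pi_m$ is a distribution on $\mathcal X$. Given $\delta\in(0,1)$, put
$$\gamma=\frac{16^{-J}}T,\qquad \iota=\log\frac{8M|\mathcal X|T}{\gamma\delta},\qquad W_j=1024\,\kappa\iota\,16^j .$$
Note that $1\le\iota\lesssim\log(2MT/\delta)$. The sharing distribution is
$$\nu=\Big(1-\frac1{8M}\Big)\delta_{1/4}+\frac1{8M}\mathrm{Unif}(\mathcal X).$$

Small probabilities give noisy feedback and require stronger regularization. Set $c_0=\infty$ and $c_j=4^{-j}$ for $j\in[J]$. Let $\pi^{[j]}$ be the law of $v\wedge c_j$ when $v\sim\pi$. We penalize changes in $\pi^{[j]}$ with weight about $W_j$. A comparator supported on $[c_j,\infty)$ looks constant after this capping, so it pays almost nothing for the large weight.

**Algorithm 1 (Multiscale Sampler).** *Input:* $M,K,T,A,\delta$. Initialize $\tilde\pi^1_m=\delta_1$ for all $m$. For $t=1,\dots,T$:

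1. Set $\pi^t_m=(1-\gamma)\tilde\pi^t_m+\gamma\nu$, $\ x^t_m=\langle\pi^t_m,v\rangle$ and $\hat p^t_m=x^t_m/\sum_{m'}x^t_{m'}$.
2. Define the *level* $j^t_m$ as the unique $j\in\{0,\dots,J-1\}$ with $c_{j+1}<4x^t_m\le c_j$. Set $\omega^t_{m,j}=W_j$ if $j\in\{j^1_m,\dots,j^t_m\}$, and $\omega^t_{m,j}=2W_j$ otherwise.
3. Draw $S^t$ from $\hat p^t$. With $\theta^t_m=1-(1-\hat p^t_m)^K$, form the rewards
$$r^t_m(v)=\frac{\tilde a^t_m\mathbf 1\{m\in S^t\}}{A\,\theta^t_m\,x^t_m}\,\log\Big(\frac v{x^t_m}\wedge4\Big).$$
4. With $D^t_m(\rho\|\pi)=\sum_{j=0}^{J-1}\omega^t_{m,j}\mathrm{KL}(\rho^{[j]}\|\pi^{[j]})$, update
$$\tilde\pi^{t+1}=\arg\min_{\pi\in\mathcal C}\ \sum_m\big[D^t_m(\pi_m\|\pi^t_m)-\langle\pi_m,r^t_m\rangle\big].$$

Step 4 is a strictly convex program in $M|\mathcal X|\le4M\sqrt{KT}$ variables. It separates over clients once the single budget constraint is dualized. Our analysis assumes it is solved exactly.

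## 4. Application of Multiscale Sampler to Federated Optimization

Consider the following method. In round $t$, a drawn client starts from $w^{t,0}_m=w^t$ and takes $B$ steps
$$w^{t,b+1}_m=w^{t,b}_m-\mu_l\nabla\phi(w^{t,b}_m;\xi^{t,b}_m),$$
using independent samples from its data $\mathcal D_m$. It returns the average $g^t_m$ of these $B$ stochastic gradients. The server sets $w^{t+1}=w^t-\mu g^t$, with $g^t$ as in (1). It runs Algorithm 1 with $\tilde a^t_m=\|g^t_m\|^2/M^2$, $A=G^2/M^2$ and $\delta=1/(4T^2)$. The output $w^R$ is a uniformly random iterate among $w^1,\dots,w^T$.

**Assumption 1.** Each $F_m$ is $L$-smooth, and $D^F=F(w^1)-\inf F$ is finite. For every $w$ and $m$, with $\xi\sim\mathcal D_m$, the vector $\nabla\phi(w;\xi)$ has mean $\nabla F_m(w)$, variance at most $\sigma^2$ and norm at most $G$.

Define
$$V(q,w)=\frac1{M^2}\sum_m\frac{\|\nabla F_m(w)\|^2}{q_m}-\|\nabla F(w)\|^2,$$
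$$\bar\zeta_T^2(\alpha,\beta)=\sup_{w^{1:T}}\ \min_{q^{1:T}\in\mathcal Q(\alpha,\beta)}\ \frac1T\sum_tV(q^t,w^t).$$
Let $\zeta^2_{\rm unif}$ be $\sup_wV(q,w)$ for uniform $q$. The dynamic heterogeneity $\zeta_T$ of Zhao et al. (2025) requires $q^t$ to be chosen before $w^{t+1}$ is seen. Ours allows hindsight, so $\bar\zeta_T\le\zeta_T\le\zeta_{\rm unif}$.

For any $\alpha\in(0,1]$ and $\beta\ge0$, put
$$\Sigma^2=\bar\zeta_T^2(\alpha,\beta)+\frac{\sigma^2}{B\alpha}+\iota^2G^2\,\mathcal R(\alpha,\beta).$$

### 4.1 Convergence Analysis of Mini-batch SGD

Mini-batch SGD is the case $\mu_l=0$.

**Theorem 2.** *Under Assumption 1, let $\mu_l=0$ and $\mu=\min\{1/L,\sqrt{D^FK/(LT\Sigma^2)}\}$. Then*
$$\mathbb E\|\nabla F(w^R)\|^2\lesssim\frac{D^FL}T+\Sigma\sqrt{\frac{D^FL}{KT}}.$$

*Proof.* We combine the descent lemma with Theorem 4, applied to the best comparator for the realized trajectory. See Appendix A.3. ∎

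The cost of learning the distribution is the contribution of $\mathcal R$. After division by $G\sqrt{D^FL}$ and up to logarithms, it is at most
$$\frac{M^{1/2}}{KT\alpha}+\frac{(M\beta)^{1/3}}{(KT\alpha)^{5/6}},\qquad\text{compared with}\qquad\frac{M^{1/2}(1+\beta)^{1/4}}{K^{1/2}T^{3/4}\alpha^{3/2}}$$
in Theorem 4 of Zhao et al. (2025). For a fixed comparator, this cost falls from $T^{-3/4}$ to $T^{-1}$. The other terms are of no larger order. The parameters $\alpha$ and $\beta$ now affect only the stepsize.

### 4.2 Convergence Analysis of FedAvg

**Theorem 3.** *Under Assumption 1, let $\Gamma^2=\zeta_{\rm unif}^2+\sigma^2/B$, $\ 0\le\mu_l\le\mu/B$ and*
$$\mu=\min\Big\{\frac{\sqrt\alpha}{8L},\ \Big(\frac{\alpha D^F}{L^2\Gamma^2T}\Big)^{1/3},\ \sqrt{\frac{D^FK}{LT\Sigma^2}}\Big\}.$$
*Then*
$$\mathbb E\|\nabla F(w^R)\|^2\lesssim\frac{D^FL}{\sqrt\alpha\,T}+\frac{(D^FL\Gamma)^{2/3}}{\alpha^{1/3}T^{2/3}}+\Sigma\sqrt{\frac{D^FL}{KT}}.$$

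*Proof.* The additional step is a bound on client drift, in the style of Karimireddy et al. (2020). See Appendix A.3. ∎

The first two terms agree with Theorem 5 of Zhao et al. (2025). The dependence of the learning cost on $T$ and $\beta$ improves as in Section 4.1.

## 5. Regret Analysis of Multiscale Sampler

The following is our main upper bound.

**Theorem 4.** *In every environment of Section 3.1, Algorithm 1 satisfies the following with probability at least $1-\delta$. Simultaneously for all $\alpha\in[0,1]$, $\beta\ge0$ and $q^{1:T}\in\mathcal Q(\alpha,\beta)$,*
$$\mathrm{Reg}(q^{1:T})\le C\iota^2\Lambda T\,\mathcal R(\alpha,\beta).$$
*If $\delta=1/(4T^2)$, then for all $\alpha$ and $\beta$,*
$$\mathbb E\sup_{q^{1:T}\in\mathcal Q(\alpha,\beta)}\mathrm{Reg}(q^{1:T})\le C\iota^2\Lambda T\,\mathcal R(\alpha,\beta).$$

*Proof.* The logarithmic reward removes the usual stability term of mirror descent. It also makes the estimation error an exponential supermartingale. At levels below the comparator's floor, this error is canceled by the halving of weights in Step 2. The comparator is then rounded to the grid in a way that preserves the mean of $1/v$. See Appendix A.1. ∎

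Since $\bar\alpha\ge\alpha$, Theorem 4 implies (3). Taking $\alpha=0$ gives (4).

To compare with (2) in all regimes, note that $n\bar\alpha^3\ge1$ and $n\bar\alpha^4\ge\beta$ give
$$\mathcal R(\alpha,\beta)\le\frac2\alpha\sqrt{\frac{1+\beta}n}.$$
The expression in (2) equals $\Lambda T\sqrt{MK}\,\alpha^{-3}\sqrt{(1+\beta)/n}$. Up to constants and logarithms, the improvement is therefore always at least a factor $\sqrt{MK}/\alpha^2$. It grows with $T$ when $\beta=o(T)$.

The theorem also covers random comparators with $\mathbb E\,\mathrm{TV}\le\beta$, as considered by Zhao et al. (2025). Indeed, $\mathcal R(\alpha,\beta')\le(\beta'/\beta)\mathcal R(\alpha,\beta)$ for $\beta'\ge\beta>0$, and we may take $\beta'=\max\{\beta,\mathrm{TV}\}$.

## 6. Minimax Lower Bound

**Theorem 5.** *Let $M\ge3$, $\alpha\in[0,1/2]$ and $\beta\ge0$. For every sampler, even one that knows $\alpha$ and $\beta$, there are deterministic sequences $a^{1:T}$ with entries in $\{0,A\}$ and $q^{1:T}\in\mathcal Q(\alpha,\beta)$ such that, under exact feedback,*
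$$\mathbb E\,\mathrm{Reg}(q^{1:T})\ge\frac{\Lambda T\,\mathcal R(\alpha,\beta)}{288000}.$$

*Proof.* We use Assouad's method on pairs of clients whose feedback is rarely nonzero. A sampler could learn faster by drawing these clients more often, but the extra draws are themselves charged to its regret. See Appendix A.2. ∎

Thus the minimax regret is $\Lambda T\mathcal R(\alpha,\beta)$ up to a factor $O(\log^2(MT))$. Some restriction on $\alpha$ is necessary, since $\alpha=1$ leaves only the uniform comparator.

For $K=1$, $A=M^{-2}$ and $\alpha=\beta=0$, the lower bound is $\Omega(M^{1/3}T^{2/3})$. This answers the question of Borsos et al. (2018).

The two theorems also show that not knowing $\beta$ costs only logarithms. In ordinary multi-armed bandits, by contrast, adapting to an unknown number of switches has a polynomial price against adaptive adversaries (Marinov and Zimmert, 2021).

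## 7. Conclusion

We identified the minimax dynamic regret of client sampling up to logarithmic factors, and gave one sampler that attains it over all the comparator classes at once. This reduces the cost of learning the sampling distribution in mini-batch SGD and FedAvg.

A squared logarithm separates our bounds, and the sampler requires $A$ and $T$. Its constants are large and its update is more expensive than that of OSMD Sampler. We have not evaluated it empirically. Finding an equally sharp sampler with a cheaper update remains open.

## Appendix A. Technical Proofs

### A.1 Proof of Theorem 4

Write $b^t_m=a^t_m/A$. We first record some properties of the iterates.

Since $\max\mathcal X\le4M$, the mean of $\nu$ is at most $1$. Hence $\pi^t\in\mathcal C$ and $\hat p^t_m\ge x^t_m/M$, so
$$l_t(\hat p^t)\le\frac\Lambda M\sum_m\frac{b^t_m}{x^t_m}.\tag{6}$$
Step 1 ensures that $\pi^t_m(v)\ge\gamma/(8M|\mathcal X|)\ge e^{-\iota}$ for all $v\in\mathcal X$. Moreover,
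$$\theta^t_m\ge1-e^{-K\hat p^t_m}\ge\tfrac12(K\hat p^t_m\wedge1)\ge\frac{x^t_m\wedge1}{2\kappa}.$$
At level $j$ we have $x^t_m>4^{-j-2}$, and therefore
$$\frac1{\theta^t_mx^t_m}\le2\kappa\,16^{j+2}=\frac{W_j}{2\iota}\qquad\text{whenever }j^t_m=j.\tag{7}$$

The next proposition bounds the regret against comparators in $\mathcal C$.

**Proposition 6.** *With probability at least $1-\delta$, the following holds for all $k\in[J]$ and all $\rho^1,\dots,\rho^T\in\mathcal C$ whose components are supported on $[c_k,\infty)$. With $Z_m=\frac12\sum_{t<T}\|\rho^{t+1}_m-\rho^t_m\|_1$,*
$$\sum_tl_t(\hat p^t)\le\frac\Lambda M\sum_{t,m}b^t_m\langle\rho^t_m,1/v\rangle+256\,\Lambda\kappa\iota^2\,16^k\Big(1+\frac1M\sum_mZ_m\Big).$$

*Proof.* For $v\in\mathcal X\cup\{\infty\}$, define the estimation error
$$X^t_m(v)=b^t_m\Big(\frac1{x^t_m}-\frac1v\Big)-r^t_m(v).$$
By (6), it suffices to bound $\sum_{t,m}\langle\rho^t_m,X^t_m+r^t_m\rangle$. Let $I_{m,j}$ be the indicator that client $m$ has level $j$ in some round.

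**Step 1: concentration.** Fix a round and a client at level $j$, and drop their indices. Put $\lambda=\iota/W_j$ and $z=\lambda\tilde a/(A\theta x)$. By (7), $z\in[0,1/2]$. Also, $\mathbb E_t[z\mid m\in S^t]=\lambda b/(\theta x)$. Lemma 7 gives
$$
\begin{aligned}
\mathbb E_te^{-\lambda r(v)}&=1-\theta+\theta\,\mathbb E_t\Big[\Big(\frac vx\wedge4\Big)^{-z}\,\Big|\,m\in S^t\Big]\\
&\le1-\frac{\lambda b}x\Big(1-\frac xv\Big)\le e^{-\lambda b(1/x-1/v)}.
\end{aligned}
$$
Thus $\mathbb E_te^{\lambda X(v)}\le1$. The level is $\mathcal F_t$-measurable. So for fixed $m,j,v$ and a fixed interval $\mathcal I\subseteq[T]$, iterated conditioning and Markov's inequality show that
$$\sum_{t\in\mathcal I}\mathbf 1\{j^t_m=j\}X^t_m(v)\le W_j\tag{8}$$
fails with probability at most $e^{-\iota}$. There are at most $MJ(|\mathcal X|+1)T^2\le\delta e^\iota$ such inequalities. From now on, assume that they all hold. The rest of the proof is deterministic.

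**Step 2: estimation error.** We claim that
$$\sum_t\mathbf 1\{j^t_m=j\}\langle\rho^t_m,X^t_m\rangle\le\begin{cases}W_j(1+Z_m),&j<k,\\ W_jI_{m,j},&j\ge k.\end{cases}\tag{9}$$

For $j<k$, write $\rho^t_m(v)=\int_0^1\mathbf 1\{\rho^t_m(v)>y\}\,dy$. Let $N(v,y)$ be the number of maximal intervals in $\{t:\rho^t_m(v)>y\}$. Counting their left endpoints gives
$$\sum_v\int_0^1N(v,y)\,dy=\sum_v\Big[\rho^1_m(v)+\sum_{t<T}\big(\rho^{t+1}_m(v)-\rho^t_m(v)\big)_+\Big]=1+Z_m.$$
Applying (8) to each interval proves the first case.

For $j\ge k$, consider a round at level $j$. Every $v$ in the support of $\rho^t_m$ satisfies $v\ge c_j\ge4x^t_m$. Hence $r^t_m(v)=r^t_m(\infty)$ and $X^t_m(v)\le X^t_m(\infty)$. Now apply (8) with $v=\infty$ and $\mathcal I=[T]$, noting that the sum vanishes if $I_{m,j}=0$.

**Step 3: one mirror descent step.** The point $\pi^t$ is feasible and strictly positive. The minimizer $\tilde\pi^{t+1}$ is strictly positive too. Otherwise, the $j=0$ term would give the objective directional derivative $-\infty$ toward $\pi^t$.

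The function $D^t_m$ is the Bregman divergence of a weighted sum of negative entropies of linear images of its argument. First-order optimality and the three-point identity therefore yield
$$\sum_m\langle\rho^t_m-\tilde\pi^{t+1}_m,r^t_m\rangle\le\sum_m\big[D^t_m(\rho^t_m\|\pi^t_m)-D^t_m(\rho^t_m\|\tilde\pi^{t+1}_m)-D^t_m(\tilde\pi^{t+1}_m\|\pi^t_m)\big].$$

Let $j=j^t_m$. Since $c_j\ge4x^t_m$, the reward $r^t_m(v)$ depends only on $v\wedge c_j$. By (7), $e^{r^t_m(v)/W_j}\le(v/x^t_m)^z$ for some $z\in[0,1]$ that does not depend on $v$. Use $\omega^t_{m,j}\ge W_j$, the Gibbs variational inequality for the capped laws, and then Jensen's inequality:
$$\langle\tilde\pi^{t+1}_m,r^t_m\rangle-D^t_m(\tilde\pi^{t+1}_m\|\pi^t_m)\le W_j\log\langle\pi^t_m,e^{r^t_m/W_j}\rangle\le W_j\log\langle\pi^t_m,(v/x^t_m)^z\rangle\le0.$$
Consequently,
$$\sum_m\langle\rho^t_m,r^t_m\rangle\le\sum_m\big[D^t_m(\rho^t_m\|\pi^t_m)-D^t_m(\rho^t_m\|\tilde\pi^{t+1}_m)\big].\tag{10}$$

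**Step 4: telescoping.** Fix $m$ and $j$. Write $\omega^t=\omega^t_{m,j}$ and set $\omega^0=2W_j$. Define the nonnegative cross entropies
$$e_t=\big\langle(\rho^t_m)^{[j]},-\log(\pi^t_m)^{[j]}\big\rangle,\qquad \tilde e_t=\big\langle(\rho^t_m)^{[j]},-\log(\tilde\pi^{t+1}_m)^{[j]}\big\rangle.$$
The total contribution of $(m,j)$ to the right side of (10) is
$$Y_{m,j}=\sum_t\omega^t(e_t-\tilde e_t)\le\omega^0e_1+\sum_{t<T}\omega^t(e_{t+1}-\tilde e_t)-\sum_t(\omega^{t-1}-\omega^t)e_t.$$
The last sum is nonnegative because the weights do not increase.

We have $\pi^{t+1}_m\ge(1-\gamma)\tilde\pi^{t+1}_m$ and $-\log(1-\gamma)\le2\gamma$. Also, $-\log(\pi^{t+1}_m)^{[j]}$ takes values in $[0,\iota]$. Hence
$$e_{t+1}-\tilde e_t\le2\gamma+\frac\iota2\big\|(\rho^{t+1}_m)^{[j]}-(\rho^t_m)^{[j]}\big\|_1.$$

For $j<k$, we use $e_1\le\iota$ and the fact that capping does not increase $\ell_1$ distance.

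For $j\ge k$, every $(\rho^t_m)^{[j]}$ equals $\delta_{c_j}$. The movement term then vanishes, and $e_t=-\log\pi^t_m([c_j,\infty))$. The initialization gives $e_1\le2\gamma$. At the first round with level $j$, if there is one, the weight drops by $W_j$. In that round, Markov's inequality gives $\pi^t_m([c_j,\infty))\le x^t_m/c_j\le1/4$, so $e_t\ge1$.

Together,
$$Y_{m,j}\le4\gamma TW_j+\begin{cases}2\iota W_j(1+Z_m),&j<k,\\ -W_jI_{m,j},&j\ge k.\end{cases}\tag{11}$$

**Step 5: summation.** When (9) and (11) are added, the terms $W_jI_{m,j}$ cancel. Client $m$ therefore contributes at most
$$3\iota(1+Z_m)\sum_{j<k}W_j+4\gamma T\sum_{j<J}W_j\le\frac{W_0}{15}\big[3\iota16^k(1+Z_m)+4\big]\le256\,\kappa\iota^216^k(1+Z_m).$$
Sum over $m$ and use (6). ∎

We now prove Theorem 4 on the event of Proposition 6. Fix $\alpha$, $\beta$ and $q^{1:T}\in\mathcal Q(\alpha,\beta)$, and abbreviate $\mathcal R=\mathcal R(\alpha,\beta)$.

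Each of the two summands in (5) is at most $\bar\alpha$. If $\bar\alpha>\alpha$, one of them equals $\bar\alpha$. It follows that
$$1/n\le\mathcal R\le2\bar\alpha,\qquad\text{and}\qquad\mathcal R\ge\bar\alpha\wedge1\ \text{ if }\bar\alpha>\alpha.\tag{12}$$

Proposition 6 with $k=1$ and $\rho^t_m=\delta_1$ gives
$$\sum_tl_t(\hat p^t)\le\Lambda T\,(1+4096\,\iota^2/n).$$
This proves the claim if $\mathcal R\ge1/64$. By (12), it also proves the claim if $\sum_tl_t(q^t)>\Lambda T$.

Assume that neither holds. Then $n>64$, $\bar\alpha\le1$, and $\mathcal R$ equals the sum in (5). Choose the integer $k$ with
$$\bar\alpha/8<4^{-k}\le\bar\alpha/2.$$
Since $\bar\alpha/8\ge n^{-1/3}/8\ge1/n>4^{-J}$, we have $k\in[J]$. Let $h$ be the largest integer power of $2$ not exceeding $\sqrt{\mathcal R}\wedge2^{-k}$. By (12), $\sqrt{\mathcal R}>2^{-J}$ and $2^{-k}\ge\sqrt{\mathcal R}/4$. Hence
$$2^{-J}\le h\le2^{-k},\qquad\sqrt{\mathcal R}/4\le h\le\sqrt{\mathcal R}.$$

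Define
$$y^t_m=(1-2\mathcal R)Mq^t_m+\mathcal R\le M.$$
If $\bar\alpha=\alpha$, the first term is at least $\bar\alpha/2$. Otherwise, the second is at least $\bar\alpha$. In both cases $y^t_m\ge4^{-k}$.

Let $\rho^t_m$ be the distribution that Lemma 8 assigns to $y^t_m$. It is feasible, because
$$\sum_m\langle\rho^t_m,v\rangle\le\sum_m(y^t_m+h^2)\le M.$$
The same lemma gives
$$\frac\Lambda M\sum_mb^t_m\langle\rho^t_m,1/v\rangle\le\frac{l_t(q^t)}{1-2\mathcal R}\le(1+4\mathcal R)\,l_t(q^t),\qquad\frac1M\sum_mZ_m\le\frac{2^{k+1}\beta}h.$$
Proposition 6 and $\kappa=T/n$ now yield
$$\frac{\mathrm{Reg}(q^{1:T})}{\Lambda T}\le4\mathcal R+2^{14}\iota^2\Big(\frac1{n\bar\alpha^2}+\frac{24\,\beta}{n\bar\alpha^{5/2}\sqrt{\mathcal R}}\Big).$$
By (5), $1/(n\bar\alpha^2)\le\mathcal R$ and $\beta/(n\bar\alpha^{5/2})\le\mathcal R^{3/2}$. This proves the high-probability statement.

On the failure event, (6) and $x^t_m\ge4^{-J}$ bound every regret by $4n\Lambda T$. For $\delta=1/(4T^2)$, this event contributes at most $\Lambda T/n\le\Lambda T\mathcal R$ to the expectation. ∎

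### A.2 Proof of Theorem 5

**Construction.** Set
$$s=1\wedge2\bar\alpha,\qquad H=\max\Big\{1,\ \big\lfloor\min\{\beta^{2/3}(ns)^{1/3},\ ns^3\}\big\rfloor\Big\},\qquad\Delta^2=\frac H{200\,ns^3}.$$
Since $ns^3\ge1$, we have $H\le ns^3\le T$ and $\Delta\le1/2$. Split $[T]$ into $H$ consecutive epochs of length at most $2T/H$. Form $P=\lfloor M/3\rfloor\ge M/5$ disjoint pairs of clients.

Draw an independent uniform sign $\varepsilon$ for every pair and every epoch. During that epoch, give the two clients the values $u^t_m=s(1+\varepsilon\Delta)$ and $s(1-\varepsilon\Delta)$. Give each unpaired client the value $(M-2Ps)/(M-2P)\in[1,3]$. Then $\sum_mu^t_m=M$, and we take $q^t=u^t/M$.

Every value is at least $s/2\ge\alpha$. The total variation is zero if $H=1$. Otherwise, it is at most
$$2Hs\Delta\le H^{3/2}(ns)^{-1/2}\le\beta.$$
Thus $q^{1:T}\in\mathcal Q(\alpha,\beta)$.

Given the signs, let the variables $a^t_m/A$ be independent Bernoulli with means $(u^t_m)^2/9$. All of them are drawn before the game starts.

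Write $x^t=M\hat p^t$. We may assume that its entries are positive almost surely, since otherwise the expected regret is infinite. Given the signs, $a^t$ is independent of $x^t$. Using $\sum_mx^t_m=\sum_mu^t_m=M$, we obtain
$$\mathbb E\,\mathrm{Reg}(q^{1:T})=\frac\Lambda{9M}\,\mathbb E\sum_{t,m}\Big(\frac{(u^t_m)^2}{x^t_m}-u^t_m\Big)=\frac\Lambda{9M}\,\mathbb E\sum_{t,m}\frac{(x^t_m-u^t_m)^2}{x^t_m}.\tag{13}$$

**One pair in one epoch.** Fix a pair, an epoch of length $\ell$, and all the other signs. Let $\mathbb P_\pm$ be the laws of the sampler's history through this epoch under the two values of the remaining sign. Let $Y_\pm$ be the sum of $(x^t_m-u^t_m)^2/x^t_m$ over this pair and epoch, computed with the corresponding values of $u$. We claim that
$$\mathbb E_+Y_++\mathbb E_-Y_-\ge\ell s\Delta^2.\tag{14}$$
We may assume $\mathbb E_+Y_+\le\ell s\Delta^2$, since (14) is immediate otherwise.

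For either client, the two Bernoulli means lie in $[s^2/36,1/4]$ and differ by $4s^2\Delta/9$. The bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ shows that one observation has divergence at most $10s^2\Delta^2$. Client $m$ is observed in round $t$ with probability at most $x^t_m/\kappa$. Moreover, $x\le2u+(x-u)^2/x$ for all $x,u>0$. The chain rule thus gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\frac{10s^2\Delta^2}\kappa\big(4s\ell+\mathbb E_+Y_+\big)\le\frac{50\,\ell s^3\Delta^2}\kappa\le\frac12.$$
By Pinsker's inequality, the measure $\mathbb P_+\wedge\mathbb P_-$ has mass at least $1/2$.

For every $x>0$,
$$\sum_\pm\frac{(x-s(1\pm\Delta))^2}x=2\Big(x-2s+\frac{s^2(1+\Delta^2)}x\Big)\ge4s\big(\sqrt{1+\Delta^2}-1\big)\ge s\Delta^2.$$
So $Y_++Y_-\ge2\ell s\Delta^2$ on every history. Integrating against $\mathbb P_+\wedge\mathbb P_-$ proves (14).

**Summation.** Average (14) over the signs and substitute into (13):
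$$\mathbb E\,\mathrm{Reg}(q^{1:T})\ge\frac\Lambda{9M}\cdot\frac M5\cdot\frac{Ts\Delta^2}2=\frac{\Lambda T}{18000}\cdot\frac H{ns^2}.$$
The definition of $H$ gives
$$\frac H{ns^2}\ge\frac14\Big(\frac1{ns^2}+\min\Big\{\frac{(\beta/n)^{2/3}}{s^{5/3}},\ s\Big\}\Big).$$
If $\bar\alpha\le1$, then $\bar\alpha\le s\le2\bar\alpha$ and $\beta/n\le s^4$. The minimum is then its first entry, and the right side is at least $\mathcal R/16$. If $\bar\alpha>1$, then $s=1$ and $\beta>n$, so the right side is at least $1/4\ge\mathcal R/16$.

Some realization of the signs and Bernoulli variables has expected regret at least this average, which proves the theorem. ∎

### A.3 Proofs of Theorems 2 and 3

For the analysis, define $g^t_m$ for all clients, whether drawn or not. Then $a^t_m=\mathbb E_t\|g^t_m\|^2/M^2$ and $\Lambda=G^2/K$.

For vectors $z_1,\dots,z_M$ with average $\bar z$, let
$$\mathrm{Var}_q(z)=\frac1{M^2}\sum_m\frac{\|z_m\|^2}{q_m}-\|\bar z\|^2.$$
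This is a positive semidefinite quadratic form. If $\min_mq_m\ge\alpha/M$, it is at most $(\alpha M)^{-1}\sum_m\|z_m\|^2$.

For fixed $q$, define
$$U_t(q)=\mathbb E_t\mathrm{Var}_q\big((g^t_m)_m\big)=Kl_t(q)-\mathbb E_t\|\bar g^t\|^2.$$
Since the $K$ draws are independent,
$$\mathbb E_t\|g^t\|^2=\mathbb E_t\|\bar g^t\|^2+U_t(\hat p^t)/K.\tag{15}$$
Theorem 4 gives
$$\mathbb E\sum_tU_t(\hat p^t)\le\mathbb E\min_{q^{1:T}\in\mathcal Q(\alpha,\beta)}\sum_tU_t(q^t)+C\iota^2G^2T\mathcal R.\tag{16}$$
Write $N_t=\|\nabla F(w^t)\|^2$ and $\epsilon^t_m=g^t_m-\nabla F_m(w^t)$. Smoothness and telescoping give
$$\sum_t\mathbb E\langle\nabla F(w^t),\bar g^t\rangle\le\frac{D^F}\mu+\frac{L\mu}2\sum_t\mathbb E\|g^t\|^2.\tag{17}$$

**Mini-batch SGD.** Given $\mathcal F_t$, the errors $\epsilon^t_m$ are independent and centered, with variance at most $\sigma^2/B$. Hence, for every $q$ with entries at least $\alpha/M$,
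$$\mathbb E_t\|\bar g^t\|^2\le N_t+\frac{\sigma^2}{MB},\qquad U_t(q)\le V(q,w^t)+\frac{\sigma^2}{B\alpha}.$$
By (15), (16) and $K\le M$,
$$\sum_t\mathbb E\|g^t\|^2\le\sum_t\mathbb EN_t+CT\Sigma^2/K.$$
The left side of (17) equals $\sum_t\mathbb EN_t$, and $L\mu\le1$. Therefore
$$\frac1T\sum_t\mathbb EN_t\le\frac{2D^F}{\mu T}+\frac{CL\mu\Sigma^2}K.$$
Substituting $\mu$ proves Theorem 2. ∎

**FedAvg.** Define the drift
$$d_t=\frac{L^2}{MB}\sum_m\sum_{b=0}^{B-1}\mathbb E_t\|w^{t,b}_m-w^t\|^2.$$
Split each local stochastic gradient into three parts: martingale noise, $\nabla F_m(w^t)$, and $\nabla F_m(w^{t,b}_m)-\nabla F_m(w^t)$. This gives
$$\mathbb E_t\|w^{t,b}_m-w^t\|^2\le3\mu_l^2\Big(B\sigma^2+B^2\|\nabla F_m(w^t)\|^2+BL^2\sum_{b'=0}^{B-1}\mathbb E_t\|w^{t,b'}_m-w^t\|^2\Big).$$
Averaging and using $\mu_lB\le\mu$ yields $d_t\le3L^2\mu^2(\Gamma^2+N_t+d_t)$. Since $L\mu\le\sqrt\alpha/8$,
$$\frac{d_t}\alpha\le\frac{4L^2\mu^2\Gamma^2}\alpha+\frac{N_t}{16}.\tag{18}$$

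The same splitting, with independence of the noise across clients, gives
$$\frac1M\sum_m\mathbb E_t\|\epsilon^t_m\|^2\le\frac{2\sigma^2}B+2d_t,\qquad\mathbb E_t\|\bar\epsilon^t\|^2\le\frac{2\sigma^2}{MB}+2d_t,\qquad\|\mathbb E_t\bar\epsilon^t\|^2\le d_t.$$
It follows that $\mathbb E_t\langle\nabla F(w^t),\bar g^t\rangle\ge(N_t-d_t)/2$ and
$$\mathbb E_t\|\bar g^t\|^2\le2N_t+\frac{4\sigma^2}{MB}+4d_t,\qquad U_t(q)\le2V(q,w^t)+\frac4\alpha\Big(\frac{\sigma^2}B+d_t\Big).$$
Inserting these bounds into (15)–(17), we obtain
$$\sum_t\mathbb E\Big[\Big(\frac12-L\mu\Big)N_t-\Big(\frac12+\frac{4L\mu}\alpha\Big)d_t\Big]\le\frac{D^F}\mu+\frac{CL\mu T\Sigma^2}K.$$
Here $\frac12-L\mu\ge\frac38$ and $\frac12+4L\mu/\alpha\le1/\alpha$. By (18),
$$\frac1T\sum_t\mathbb EN_t\lesssim\frac{D^F}{\mu T}+\frac{L^2\mu^2\Gamma^2}\alpha+\frac{L\mu\Sigma^2}K.$$
Substituting $\mu$ proves Theorem 3. ∎

## Appendix B. Useful Lemmas

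**Lemma 7.** *For $z\in[0,1/2]$ and $y\in(0,\infty]$, we have $(y\wedge4)^{-z}\le1-z(1-1/y)$.*

*Proof.* For $y\le4$, concavity of $u\mapsto u^z$ gives $(1/y)^z\le1+z(1/y-1)$. For $y>4$, it suffices to show $4^{-z}\le1-z$. This holds with equality at $z=0$ and $z=1/2$, and between them by convexity. ∎

**Lemma 8 (Harmonic rounding).** *Let $k\in[J]$, and let $h\in[2^{-J},2^{-k}]$ be an integer power of $2$. For $y\in[4^{-k},M]$, there are distributions $\rho_y$ on $\mathcal X\cap[4^{-k},\infty)$ such that*
$$\langle\rho_y,1/v\rangle=\frac1y,\qquad\langle\rho_y,v\rangle\le y+h^2,\qquad\frac12\|\rho_y-\rho_{y'}\|_1\le\frac{2^{k+1}}h|y-y'|.$$

*Proof.* Consider the points $(ih)^2$ for integers $i$ with $2^{-k}\le ih\le\lceil\sqrt M\rceil$. They belong to $\mathcal X$, and they include $4^{-k}$ and $\lceil\sqrt M\rceil^2$. Let $v_-=(ih)^2$ and $v_+=((i+1)h)^2$ be consecutive points enclosing $y$. Put mass
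$$\frac{1/v_--1/y}{1/v_--1/v_+}$$
on $v_+$ and the remaining mass on $v_-$. This gives the first property, and $\rho_y$ is continuous in $y$.

At both support points, $v=v_-+v_+-v_-v_+/v$. By the AM–GM inequality,
$$\langle\rho_y,v\rangle-y=v_-+v_+-\frac{v_-v_+}y-y\le(\sqrt{v_+}-\sqrt{v_-})^2=h^2.$$

Finally, the derivative in $y$ of the mass on $v_+$ is
$$\frac{v_-v_+}{y^2(v_+-v_-)}\le\frac{(i+1)^2}{i^2(2i+1)h^2}\le\frac2{ih^2}\le\frac{2^{k+1}}h.$$
Integrating across the cells between $y$ and $y'$ gives the third property. ∎
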